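\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\dWL}{d_{\mathrm{WL}}}
\newcommand{\dWLk}{d_{\mathrm{WL}}^{(k)}}
\newcommand{\dGW}{d_{\mathrm{GW}}}
\newcommand{\cpl}{\mathcal{C}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Weisfeiler-Lehman meets Turing}
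\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Weisfeiler-Lehman (WL) distance of Chen, Lim, M\'emoli, Wan and Wang turns the WL test into a distance between graphs and, more generally, between labeled Markov chains. It was introduced as a tractable lower bound for a Gromov-Wasserstein (GW) distance, and each of its finite depth truncations is computable in polynomial time. We show that the distance itself encodes the halting problem. For every rational laziness parameter, it is \emph{undecidable} whether the WL distance between two connected simple graphs with degree labels is at most, at least, or equal to a given rational number. The distance can also be transcendental, which rules out any exact formulation as a finite linear, semidefinite or polynomial program with rational data. The same holds for the GW distance between Markov chain metric spaces, previously known to be NP-hard. For lazy walks on graphs, the WL distance can nevertheless be approximated in time polynomial in the number of digits required. For general labeled Markov chains, even deciding whether it vanishes is PSPACE-complete, so it is PSPACE-hard to approximate within any factor.
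\end{abstract}

\section{Introduction}
The Weisfeiler-Lehman (WL) test is the usual yardstick for the expressive power of graph kernels and message passing neural networks \cite{xu}. Its answer is a single bit. Chen, Lim, M\'emoli, Wan and Wang \cite{clmww} made it quantitative by viewing a graph as a labeled Markov chain and comparing neighborhoods through optimal transport. This gives a nondecreasing sequence of distances $\dWLk$, one for each depth $k$, whose supremum $\dWL$ is the \emph{WL distance}. With suitable labels, $\dWL$ separates the same graphs as the WL test, and it bounds from below a Gromov-Wasserstein (GW) distance between Markov chain metric spaces. Its main attraction is computational: the GW distance is NP-hard, while $\dWLk$ can be evaluated on $n$ points in time $O(k\,n^5\log n)$.

That algorithm does not evaluate the supremum, but there are good reasons to expect the supremum to be harmless. The WL test stabilizes after linearly many rounds. The closest relatives of $\dWL$ are the bisimilarity distance \cite{cbw}, the optimal transition coupling distance \cite{otc} and the discounted WL distance \cite{bww}. All three have an infinite horizon, and on rational input all three are rational numbers that can be computed exactly. Even the classical GW distance, although NP-hard \cite{bgp}, is the value of a quadratic program, so it is rational and its threshold problem lies in NP \cite{vavasis}.

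\paragraph{New results and relation to earlier work.}
We prove that the WL distance behaves in the opposite way. From any counter machine we construct two graphs whose WL distance is an explicit rational number plus a series that lists the times at which the machine visits a marked state (Theorem~\ref{thm:main}). Comparing $\dWL$ with a rational number is therefore undecidable, and $\dWL$ can be transcendental. This happens in the basic setting of \cite{clmww}: connected, undirected, unweighted graphs with degree labels, and any rational laziness. The result extends to the GW distance of \cite{clmww} (Theorem~\ref{thm:gw}). We also study approximation, where graphs and general chains differ sharply (Proposition~\ref{prop:approx} and Theorem~\ref{thm:pspace}).

The WL distance is an optimization over Markovian couplings \cite{clmww2}, and so it is a limit of value iteration in a Markov decision process. Brug\`ere, Wan and Wang \cite{bww} showed that this limit is approached exponentially fast, at a rate that depends on the chains. For general decision processes, Balaji et al.\ \cite{balaji} proved that value iteration with a binary horizon is EXPTIME-complete, and Varonka and Watanabe \cite{vw} studied reachability questions for it. We borrow from \cite{balaji} the idea of representing signed numbers relative to a moving offset. Simulating machines by piecewise linear maps is classical \cite{kcg,ss}, as is keeping a history to make a computation reversible \cite{bennett}. The closest undecidability result we know is Kiefer's \cite{kiefer}, for the total variation distance between the word distributions of two labeled Markov chains. That distance involves no Markovian couplings, and the proof goes through probabilistic automata.

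Three features of the WL distance call for a different argument. First, walks on undirected graphs are reversible, whereas a computation must pass information in one direction. Second, for a very lazy walk each step of the WL recursion is close to the identity, so nothing can be overwritten. Third, the limit retains a single number, and every nonlinear operation performed along the way changes that number. A rational threshold can only be computed if the sum of all these changes is known without running the machine. We arrange this by having the simulation \emph{refund the cost of each operation before performing it}.

The main text gives the statements and ideas. Complete proofs are in the Appendix.

\section{Preliminaries}
\subsection{Markov chains and the WL distance}
We use the definitions of \cite{clmww}, with real labels. A \emph{measure Markov chain} $\mX=(X,m^X_\bullet,\mu_X)$ consists of a finite set, a Markov kernel and a fully supported stationary distribution. Together with a function $\ell_X:X\to\R$ it forms a \emph{labeled measure Markov chain} (LMMC). In algorithmic statements all data are rational. We write $\cpl(\alpha,\beta)$ for the set of couplings of $\alpha$ and $\beta$.

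The \emph{view} of $x$ at depth $k$ is defined by $\mathfrak l^{(0)}=\ell_X$ and $\mathfrak l^{(k+1)}(x)=(\mathfrak l^{(k)})_\#m^X_x$. The distance $\dWLk$ between two LMMCs is the iterated Wasserstein distance between the laws of their depth $k$ views under $\mu_X$ and $\mu_Y$. In particular, it vanishes iff these laws agree. Equivalently \cite[Appendix A]{clmww}, for $c:X\times Y\to\R$ put
\[
(\T c)(x,y)\coloneqq\min_{\nu\in\cpl(m^X_x,m^Y_y)}\int c\,d\nu ,
\]
and let $C_0(x,y)=|\ell_X(x)-\ell_Y(y)|$ and $C_k=\T^kC_0$. Then
\begin{equation}\label{eq:dp}
\dWLk=\min_{\gamma\in\cpl(\mu_X,\mu_Y)}\int C_k\,d\gamma .
\end{equation}
This sequence is nondecreasing \cite[Proposition 3.1]{clmww}, and $\dWL\coloneqq\sup_k\dWLk=\lim_k\dWLk$.

\paragraph{Graphs.}
For $q\in[0,1)$, the chain $\mX_q(G)$ of a graph $G$ stays put with probability $q$ and otherwise moves to a uniformly random neighbor. Its stationary distribution is proportional to the degree. Isolated vertices are absorbing and have weight one. We write $\dWL^{\,q}(G,H)$ for the WL distance between $\mX_q(G)$ and $\mX_q(H)$ when every vertex is labeled by its degree.

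\subsection{Counter machines}
A \emph{counter machine} has two counters $c_1,c_2$ and finitely many states, some of which are \emph{marked}. Each state $p$ has increments $\Delta_1(p),\Delta_2(p)\in\{-1,0,1\}$, an index $\iota(p)\in\{1,2\}$ and two successors $p^0,p^+$. A step from $p$ first adds the increments to the counters. It then moves to $p^0$ if $c_{\iota(p)}=0$, and to $p^+$ otherwise. Runs are infinite. A configuration is \emph{admissible} if the counters are nonnegative throughout its run. The \emph{marked times} of a run are the $j\ge0$ such that the state after $j$ steps is marked.

By Minsky's theorem \cite[Chapter 14]{minsky}, there are a single machine and a computable sequence of admissible configurations for which the existence of a marked time is $\Sigma^0_1$-complete. Here the halting instruction is represented by a marked state that loops.

\section{The WL distance between graphs}\label{sec:graphs}
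Our main result says that the WL distance can record an entire run.

\begin{theorem}\label{thm:main}
Let $0\le q<\lambda<1$ be rational. Given a counter machine, an admissible configuration and a sign $\varsigma\in\{\pm1\}$, one can compute connected simple graphs $G,H$, rational numbers $\theta$ and $a>0$, and an integer $N\geq1$ such that
\[
\dWL^{\,q}(G,H)=\theta+\varsigma\,a\sum_{j\in J}\lambda^{2(N+j)^2},
\]
where $J$ is the set of marked times of the run.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix a rational $q\in[0,1)$ and a relation ${\bowtie}\in\{\le,=,\ge\}$.
\begin{enumerate}
\item Given connected simple graphs $G,H$ and a rational $\theta$, it is undecidable whether $\dWL^{\,q}(G,H)\bowtie\theta$. For $q>0$ this problem is $\Pi^0_1$-complete.
\item There are a fixed graph $G$ and a fixed labeled graph $H$ for which the problem is undecidable when the input consists of $\theta$ and rational labels on $G$.
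\item There are connected simple graphs $G,H$ for which $\dWL^{\,q}(G,H)$ is transcendental.
\end{enumerate}
\end{corollary}

A finite optimal value of a semialgebraic optimization problem with rational data is algebraic. Item 3 therefore excludes every exact formulation of that kind, whatever its size. The rest of this section describes the steps of the proof of Theorem~\ref{thm:main}.

\subsection{Comparison with a two-state chain}
For $0<\eta<\frac12$, let $\mY_\eta$ be the chain on $\{\pm1\}$ that changes state with probability $\eta$, with the uniform distribution and the label $5y$ at $y$. Given a chain $\mX$, a function $g:X\to\R$ and $x\in X$, let $g_x^\uparrow$ be the quantile function of $g_\#m^X_x$. Define
\[
\lo g(x)\coloneqq\int_0^\eta g_x^\uparrow,\qquad
\Phi g(x)\coloneqq\int_\eta^{1-\eta}g_x^\uparrow,\qquad
\hi g(x)\coloneqq\int_{1-\eta}^1g_x^\uparrow .
\]
Up to the factor $1-2\eta$, the map $\Phi$ is message passing by a trimmed mean.

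\begin{lemma}\label{lm:trim}
Let $\ell_X:X\to[-5,5]$ and $g_k=\Phi^k\ell_X$. For $(\mX,\ell_X)$ and $\mY_\eta$ there are functions $f_k$ with $C_k(x,y)=f_k(x)-y\,g_k(x)$, and
\[
\dWL=5-\sum_{k\ge0}\int(\hi g_k-\lo g_k)\,d\mu_X .
\]
\end{lemma}

Trimming lets $x$ ignore the value at a neighbor $x'$ while $x'$ uses the value at $x$. This is how information can travel in one direction in a reversible chain.

\subsection{Absolute value systems}
\begin{definition}[Absolute value system]
An \emph{absolute value system} $\Sigma$ is a list of rational linear forms $a_1,\dots,a_r$ on $\R^d$, called \emph{gates}, with rational vectors $\xi_1,\dots,\xi_r\in\R^d$, called \emph{responses}. From an initial vector $u_0$ it generates the trajectory
\[
u_{k+1}=u_k+\sum_{i=1}^r|a_i(u_k)|\,\xi_i .
\]
For $\lambda\in(0,1)$ we set
\[
\cost_\lambda(\Sigma,u_0)\coloneqq\sum_{k\ge0}\lambda^k\sum_{i=1}^r|a_i(u_k)|,
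\qquad
\gain(\Sigma)\coloneqq(r+1)\max_j\sum_{i=1}^r|a_j(\xi_i)| .
\]
\end{definition}

The cost of any system of small gain is a WL distance, up to an affine change.

\begin{proposition}\label{prop:chain}
Let $\lambda\in(0,1)$ be rational and $\kappa=(1-\lambda)/11$. From a system $\Sigma$ with $r$ gates and $\gain(\Sigma)<\kappa$ one can compute an irreducible reversible chain $\mX$, with $m^X_x(x)\ge\lambda$ for all $x$, that has the following property. For every rational $u_0$ with $\max_i|a_i(u_0)|\le\frac14$ one can compute rational labels $\ell_X$ such that
\[
\dWL\big((\mX,\ell_X),\mY_{3\kappa}\big)=\frac{59}{18}-\frac{76\,\kappa}{267\,(r+1)}\cost_\lambda(\Sigma,u_0).
\]
Moreover, $\frac34\le|\ell_X|\le5$, $\mu_X(\ell_X>0)=\frac12$, and $\sgn g_k=\sgn\ell_X$ for all $k$.
\end{proposition}

The next proposition is the core of the argument. Systems of arbitrarily small gain can simulate machines at an exactly predictable cost.

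\begin{proposition}\label{prop:machine}
Let $\lambda\in(0,1)$ and $\kappa>0$ be rational. From a counter machine and a sign $\varsigma$ one can compute a system $\Sigma$ with $\gain(\Sigma)<\kappa$ that has the following property. From any admissible configuration one can compute a rational vector $u_0$, rational numbers $\theta$ and $a>0$, and an integer $N\geq1$ such that
\[
\cost_\lambda(\Sigma,u_0)=\theta+\varsigma\,a\sum_{j\in J}\lambda^{2(N+j)^2},
\]
where $J$ is the set of marked times.
\end{proposition}

Here is how the refund works for a zero test. A counter $c$ is stored as $\beta^c$, with $\beta$ close to $1$. The nonlinear part of the cost of testing it is proportional to $(\beta-\beta^c)_+$. This cannot be refunded in advance, since computing it is the very purpose of the test. We therefore add infinitely many further tests, whose outcomes are discarded, and obtain
\begin{equation}\label{eq:key}
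\sum_{j\ge1}\lambda^{j-1}(\beta^j-\beta^c)_+
=\frac{\beta\,(1-(\lambda\beta)^c)}{1-\lambda\beta}-\frac{\beta^c-(\lambda\beta)^c}{1-\lambda}
\qquad(c=0,1,2,\dots).
\end{equation}
Only the terms with $j\le c$ contribute, and the identity follows by summing two geometric series. The right side is affine in $\beta^c$ and $(\lambda\beta)^c$. Both can be kept in memory, so the combined cost is known before the test is made.

\subsection{From reversible chains to graphs}
Call a map $\varphi:X'\to X$ a \emph{factor map} from $\mX'$ to $\mX$ if $\varphi_\#\mu_{X'}=\mu_X$ and $\varphi_\#m^{X'}_x=m^X_{\varphi(x)}$ for all $x\in X'$. Pulling labels back along factor maps does not change the WL distance (Lemma~\ref{lm:facts}).

\begin{lemma}\label{lm:graph}
Let $q\in[0,1)$ be rational. Let $\mX$ be a rational, irreducible, reversible chain with $m_x^X(x)\ge q$ for all $x$, and let $\ell$ be a positive rational function on $X$. For every sufficiently divisible integer $L$ one can compute a connected simple graph $G$ and a factor map $\varphi$ from $\mX_q(G)$ to $\mX$ with $\deg_G=L\cdot\ell\circ\varphi$.
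\end{lemma}

\section{Approximating the WL distance}\label{sec:approx}
For lazy walks on graphs, the obstruction concerns exact comparison only. The next proposition is a quantitative form of the convergence result of \cite{bww}.

\begin{proposition}\label{prop:approx}
Fix a rational $q\in(0,1)$. There is a constant $c_q$ such that, for labeled graphs with at most $n\geq2$ vertices and $0<\eps\leq\frac12$,
\[
0\le\dWL-\dWLk\le\eps\max C_0\qquad\text{whenever}\quad k\ge c_q\,n^7\log n\,\log(1/\eps).
\]
Hence $\dWL$ can be computed to additive error $\eps$ in time polynomial in the input size and $\log(1/\eps)$.
\end{proposition}

In the setting of \cite[Corollary 3.5]{clmww}, linear depth suffices to decide whether the WL distance between two graphs vanishes. For general LMMCs this question is intractable.

\begin{theorem}\label{thm:pspace}
Deciding whether two LMMCs have WL distance zero is PSPACE-complete, even for irreducible chains with labels in $\{0,1\}$. Hence it is PSPACE-hard to approximate $\dWL$ within any multiplicative factor.
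\end{theorem}

The reason is that the view of a state at depth $k+1$ need not determine its view at depth $k$. Two states can then be separated and merged again many times, and the partition into views can serve as a rewritable memory.

\section{Consequences for the GW distance}\label{sec:gw}
A \emph{Markov chain metric space} (MCMS) is a measure Markov chain with a metric on its states. A \emph{one-step coupling} is a Markov kernel $\nu$ on $X\times Y$ with $\nu_{x,y}\in\cpl(m_x^X,m_y^Y)$ for all $x,y$. A \emph{$k$-step coupling} is a composition of $k$ such kernels. Write $\nu\odot\gamma$ for the image of $\gamma$ under $\nu$; it lies in $\cpl(\mu_X,\mu_Y)$ whenever $\gamma$ does. Following \cite{clmww}, let
\[
\dGW^{(k)}\coloneqq\min_{\gamma,\nu}\iint|d_X(x,x')-d_Y(y,y')|\,(\nu\odot\gamma)(dx'\times dy')\,\gamma(dx\times dy),
\]
where $\gamma\in\cpl(\mu_X,\mu_Y)$ and $\nu$ is a $k$-step coupling, and let $\dGW^{\mathrm{MCMS}}\coloneqq\sup_{k\ge1}\dGW^{(k)}$.

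\begin{theorem}\label{thm:gw}
For each ${\bowtie}\in\{\le,=,\ge\}$ it is undecidable, given two rational MCMSs and a rational $\theta$, whether $\dGW^{\mathrm{MCMS}}\bowtie\theta$. The distance can be transcendental. Both statements hold even when the chains are reversible and one of them has three states.
\end{theorem}

\section{Conclusion and future directions}
The WL test is a finite procedure, but its quantitative version is a universal model of computation, already on undirected graphs. Truncating the depth, discounting, or accepting an additive error is therefore necessary for any general algorithm. The finite depth algorithms of \cite{clmww} are unaffected.

We leave two questions open. The degrees of our degree-labeled graphs grow with the input, and we do not know whether undecidability persists for degree labels under a fixed degree bound. We also do not know the complexity of approximating $\dWL$ between general LMMCs to a constant additive error. The positive distances in the proof of Theorem~\ref{thm:pspace} may be far too small to settle this.

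\appendix
\section{Extra details}
\subsection{Useful facts about the operator $\T$}
\begin{lemma}\label{lm:facts}
\begin{enumerate}
\item For any $c$ and $\gamma$, the minimum of $\int c\,d(\nu\odot\gamma)$ over $k$-step couplings $\nu$ equals $\int\T^kc\,d\gamma$.
\item Let $X'\subseteq X$ and $Y'\subseteq Y$ be closed under the kernels. On $X'\times Y'$, the function $\T c$ depends only on $c|_{X'\times Y'}$ and lies between its minimum and maximum. Adding a constant to $c$ adds the same constant to $\T c$.
\item Pulling back labels along factor maps preserves every $\dWLk$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, optimize the last kernel separately at each pair of states, and use induction. Item 2 is immediate. For item 3, the couplings of $\alpha$ and $\beta$ push forward \emph{onto} the couplings of $\varphi_\#\alpha$ and $\psi_\#\beta$: to lift a coupling, sample independently within the two fibers. So $\T$ commutes with pullback, and the minimum in \eqref{eq:dp} is unchanged.
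\end{proof}

\subsection{Programming an absolute value system}\label{sec:tools}
This section builds the tools for Proposition~\ref{prop:machine}; its notation is used only here and in the proof of that proposition. Fix $\lambda$ and the machine. Let $\eps=1/m$ for an integer $m\geq2$ with $\lambda(1+\eps)<1$. Constants in $O(\cdot)$ depend only on $\lambda$ and the machine.

We call the coordinates of $\R^d$ \emph{registers}. Our system will have $O(1)$ registers and gates, the gates will have coefficients $O(1)$, and the responses will have entries $O(\eps)$. Its gain is then $O(\eps)$. Running times and initial values may depend on $\eps$ in any way. We describe an intended trajectory and check that it obeys the update rule, which shows that it is the actual trajectory.

\subsubsection{Switches}
For linear forms $h,y$, the \emph{switch} $[h,y]$ is the pair of gates $h+y$ and $h-y$. If $|y|\le|h|$, then
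\begin{equation}\label{eq:switch}
|h+y|-|h-y|=2\sgn(h)\,y,\qquad |h+y|+|h-y|=2|h| .
\end{equation}
With opposite responses, the switch thus adds $c\sgn(h)\,y$ to a chosen register at each step, for any chosen $c=O(\eps)$. It contributes $2|h|$ to the sum of the gates, whatever $y$ and $c$ are.

One register $D>0$ has the gate $D$, which adds $\eps D$ to it at each step. Its initial value $D_0$ will be so large that $D$ dominates every form used together with it. Then $[D,y]$ adds $cy$ to a register at each step, and a gate $D+y$ with zero response contributes $D+y$. All terms $D$ together contribute an integer multiple of $D_0/(1-\lambda(1+\eps))$ to the cost. This is a known rational number, and we omit these terms from now on.

\subsubsection{A clock with growing period}
Let $K\ge m$ and $N\ge K^2$ be integers. The clock has registers $x,v$ and a constant register $I=1$. The switches $[D,v]$ and $[x,I]$ implement the simultaneous updates
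\[
x\leftarrow x+v/K,\qquad v\leftarrow v-\sgn(x)/K
\]
as long as $|x|\ge1$. We start from $x=N/K^2$ and $v=2N/K$. For $n\ge N$, put
\[
t_n=2(n^2-N^2),\qquad \sigma_n=(-1)^{n-N}.
\]
\emph{Round $n$} consists of the times $t_n+i$ with \emph{local time} $i\in\{0,\dots,4n+1\}$. The step at local time $i$ leads from $i$ to $i+1$.

\begin{lemma}\label{lm:clock}
We have $|x|\ge1$ at all times. For an integer $0\le j<K$, let $h_j=x-(j/K)v$. Then $|h_j|\ge\frac12$ at all times. In round $n$, the sign of $h_j$ is $-\sigma_n$ for $i<j$ and $\sigma_n$ for $i\ge j$.
\end{lemma}
\begin{proof}
By induction, at local time $i$ of round $n$,
\[
\sigma_nK^2x=n+\tfrac12i(4n+1-i)\ge n,\qquad\sigma_nKv=2n-i .
\]
Indeed, these formulas obey the update rule, and at $i=4n+2$ they give $-(n+1)$ and $-2(n+1)$, as required for the start of round $n+1$. Thus $|x|\geq1$, and
\begin{equation}\label{eq:hj}
\sigma_nK^2h_j=n(1+2i-2j)+\tfrac12i(2j+1-i).
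\end{equation}
For $i<j$ this is at most $-n+K^2/2\le-K^2/2$. It is concave in $i$, and it is at least $n$ at $i=j$ and at $i=4n+1$. So it is at least $n\geq K^2$ for all $j\le i\le4n+1$.
\end{proof}

Let $0\le j<j'<K$, let $c=O(\eps)$, and suppose that $|y|\le\frac12$ at all times. Use the switches $[h_j,y]$ and $[h_{j'},y]$ with coefficients $c/2$ and $-c/2$. Together they add $\sigma_ncy$ to a chosen register at the steps with local time in $[j,j')$, and they do nothing at other steps. We call this a \emph{timed addition}.

The \emph{local cost} of a gate $a$ in round $n$ is $\sum_{i=0}^{4n+1}\lambda^i|a(u_{t_n+i})|$. It enters the total cost with the factor $\lambda^{t_n}$. The local cost of $[x,I]$, and of each switch $[h_j,y]$, has the form
\begin{equation}\label{eq:clockcost}
P_0(n)+\lambda^{4n+2}P_1(n),
\end{equation}
where $P_0,P_1$ are rational polynomials of degree at most two that depend only on $\lambda$, $K$ and $j$. To see this, note that $x=h_0$, and sum $\lambda^i$ times the polynomial \eqref{eq:hj} as $\sum_{i\ge0}-\,2\sum_{i<j}-\sum_{i\ge4n+2}$.

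\subsubsection{Instructions}
All other registers are \emph{data registers}. We state their values, and the costs proportional to them, in units of a small rational $\delta>0$. It will be chosen so that every data form used in a timed addition or together with $D$ has true absolute value at most $\frac12$ at all times. One data register is constantly $1$ in these units, so affine expressions in the data are linear forms.

A \emph{program} is a list of instructions that occupy consecutive intervals of local time, starting at $0$ and ending before $K$. It is executed once in every round. Each instruction has its own scratch registers $s,s'$, which vanish outside its interval. Below, $c$ is any rational number, and $y,y'$ are data forms with coefficients $O(1)$ that do not involve $z$ and are constant during the instruction.

\paragraph{Linear instruction: $z\pe cy$.}
We use three timed additions. Add $\sigma_n\eps y$ to $s$ for $m$ steps, so that $s=\sigma_ny$. Then add $\sigma_n(c/l)s$ to $z$ for $l$ steps, where $l\ge\max(1,|c|/\eps)$. Finally, subtract $\sigma_n\eps y$ from $s$ for $m$ steps.

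If $c=O(\eps)$ we may take $l=1$, and we call the instruction \emph{short}. The duration of a short instruction does not depend on $c$. Its coefficient can therefore be chosen after the timetable is fixed.

\paragraph{Nonlinear instruction: $z\pe c\,(|y|-|y'|)$.}
Choose $l\geq1$ with $|c|\le\eps^2l^2$. Two gates $s$ and $s'$ add $\frac{c}{\eps l^2}(|s|-|s'|)$ to $z$ at every step. By timed additions, add $\sigma_n\eps y$ to $s$ and $\sigma_n\eps y'$ to $s'$ for $l$ steps, and then subtract them for $l$ steps. The successive values of $|s|$ are $\eps|y|$ times $0,1,\dots,l,\dots,1,0$, with sum $\eps l^2|y|$, and likewise for $s'$. So $z$ changes as required.

If the instruction starts at local time $j$, the gates $s,s'$ have local cost
\begin{equation}\label{eq:omega}
\omega\,(|y|+|y'|),\qquad\text{where}\quad
0<\omega=\eps\sum_{i=0}^{2l}\lambda^{j+i}\min(i,2l-i)\le\frac{\eps\lambda^j}{(1-\lambda)^2}.
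\end{equation}
We call $\omega$ the \emph{weight} of the instruction and \eqref{eq:omega} its \emph{data cost}. The cost of all timed additions is accounted for separately, by \eqref{eq:clockcost}.

\subsubsection{Derived operations}
In what follows, $b$ has value $0$ or $1$. A cost is \emph{constant} if it depends neither on the round nor on the data.

\paragraph{Product: $z\pe c\,by$, for $|y|\le1$.}
By \eqref{eq:switch},
\[
by=\tfrac12y+\tfrac14\big(|2b-1+y|-|2b-1-y|\big).
\]
So one linear and one nonlinear instruction suffice. The data cost is the constant $2\omega$.

\paragraph{Scaling: multiply $z$ by $c\ne0$ if $b=1$.}
We require $|z|\le1$ before and after the operation. With an auxiliary register $z'=0$, execute
\[
z'\pe bz,\qquad z\pe(c-1)z',\qquad z'\me c^{-1}bz .
\]
This returns $z'$ to zero and has constant data cost. Throughout, $z$ stays between its old and new values. The choice $b=1$ gives unconditional scaling.

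\paragraph{Erasure: set a register $b$ to zero.}
Each erasure has its own history register $H\in[-1,1]$, initially $0$. Scale $H$ by $\frac13$, add $\frac23$, and multiply by $-1$ if $b=1$. Now
\[
H=(1-2b)(2+H_{\rm old})/3,\qquad \tfrac13\le|H|\le1 .
\]
Then execute $b\pe\frac34(|H+\frac13|-|H-\frac13|)$, which adds $\frac12-b$, followed by $b\me\frac12$. The last nonlinear instruction has data cost $2\omega|H|$, where $\omega$ is its weight. So the whole erasure has data cost
\begin{equation}\label{eq:erase}
\text{constant}+\tfrac23\,\omega H_{\rm old}.
\end{equation}

\paragraph{Charge: add $cy$ to the local cost.}
Take a new register $R$ and a gate $D+R$ with zero response. Execute the short instructions $R\pe c'y$ and $R\me c'y$, and suppose that they end by local time $T$. Then $R=c'y$ on a nonempty set of local times at most $T$, and $R=0$ otherwise. The gate therefore has local cost $\omega'c'y$ with a known $\omega'\ge\lambda^T$. Hence we can charge $cy$ for any $c$ with $|c|=O(\eps)\lambda^T$, of either sign. The timetable does not depend on $c$.

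\section{Proofs}
\subsection{Proofs from Section~\ref{sec:graphs}}
\subsubsection{Proof of Lemma~\ref{lm:trim}}
We have $C_0(x,y)=|\ell_X(x)-5y|=5-y\,g_0(x)$. Suppose that $C_k=f_k-y\,g_k$, and write $Pf(x)=\int f\,dm_x^X$. An optimal coupling in the definition of $C_{k+1}(x,y)$ maximizes the expectation of $y'g_k(x')$.

If $y=1$, the event $y'=-1$ has probability $\eta$ and is best placed on the lowest values of $g_k$. If $y=-1$, the event $y'=1$ has probability $\eta$ and is best placed on the highest values. Hence
\[
C_{k+1}(\cdot,1)=Pf_k-Pg_k+2\lo g_k,\qquad
C_{k+1}(\cdot,-1)=Pf_k+Pg_k-2\hi g_k .
\]
Since $Pg_k=\lo g_k+\Phi g_k+\hi g_k$, this says that $C_{k+1}=f_{k+1}-y\,g_{k+1}$ with
\[
f_{k+1}=Pf_k-(\hi g_k-\lo g_k).
\]
Now $\|g_k\|_\infty\le5(1-2\eta)^k$, so \eqref{eq:dp} gives $\dWL=\lim_k\int f_k\,d\mu_X$. The formula follows from the stationarity of $\mu_X$. \qed

\subsubsection{Proof of Proposition~\ref{prop:chain}}
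Add a gate $a_0=0$ with response $\xi_0=-\sum_{i\geq1}\xi_i$. This changes neither the trajectory nor the cost. Indices now range over $0,\dots,r$, and we put
\[
\bar r=r+1,\qquad A_{ji}=\frac{\bar r\lambda}{\kappa}\,a_j(\xi_i),\qquad
w_i(k)=\lambda^ka_i(u_k),\qquad S_k=\frac1{\bar r}\sum_i|w_i(k)| .
\]
Then $|A_{ji}|<1$, $\sum_iA_{ji}=0$, $\sum_kS_k=\cost_\lambda(\Sigma,u_0)/\bar r$, and
\begin{equation}\label{eq:w}
w_j(k+1)=\lambda w_j(k)+\frac\kappa{\bar r}\sum_iA_{ji}|w_i(k)| .
\end{equation}
Let $\eta=3\kappa$ and $\rho=1-6\kappa$. Since $\lambda+\kappa\le\rho$, we have $|w_i(k)|\le\rho^k/4$.

\paragraph{The chain.}
There are four \emph{anchors} $-5,-2,2,5$, each of mass $\frac16$. There are also four \emph{layers} $s\in\{-3,-1,1,3\}$, each of mass $\frac1{12}$. Layer $s$ consists of the states $(s,i,\sigma)$ with $0\le i\le r$ and $\sigma=\pm1$, all of equal mass. Let $s\mapsto s^+$ be the cycle
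\[
3\mapsto1\mapsto-3\mapsto-1\mapsto3 .
\]
The transitions are as follows.
\begin{itemize}
\item Between $(s,j,\sigma)$ and $(s^+,i,\sigma')$, the probability in each direction is $\frac\kappa{\bar r}(1+\sigma A_{ji})$. All row and column sums of this block equal $2\kappa$.
\item A state of layer $\pm3$ moves to the anchor $\pm5$ with probability $4\kappa$. A state of layer $\pm1$ moves to the anchor $\pm2$ with probability $5\kappa$, and to the anchor $\mp5$ with probability $2\kappa$.
\item The remaining probability at $(s,j,\sigma)$ is $1-8\kappa$ if $|s|=3$, and $1-11\kappa=\lambda$ if $|s|=1$. Of this, $\lambda$ goes to the state itself. The rest is split equally between $(s,j,1)$ and $(s,j,-1)$.
\item Transitions from anchors to layers are determined by reversibility. They total $3\kappa$ at $\pm5$ and $\frac52\kappa$ at $\pm2$. Otherwise an anchor stays put.
\end{itemize}
The chain is irreducible and reversible, its holding probabilities are at least $\lambda$, and it is invariant under negating the names of all layers and anchors.

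\paragraph{The trimmed dynamics.}
Let $o_1(0)=o_3(0)=0$ and
\begin{equation}\label{eq:o}
\begin{aligned}
o_3(k+1)&=(1-8\kappa)\,o_3(k)+\kappa\,o_1(k)+\kappa S_k,\\
o_1(k+1)&=(1-11\kappa)\,o_1(k)-\kappa\,o_3(k)+\kappa S_k .
\end{aligned}
\end{equation}
By induction, $|o_1(k)|,|o_3(k)|\le\rho^k/4$. We claim that
\begin{equation}\label{eq:g}
g_k(s)=s\rho^k\ \text{ at an anchor }s,\qquad
g_k(s,i,\sigma)=s\rho^k+\sgn(s)\big(o_{|s|}(k)+\sigma w_i(k)\big),
\end{equation}
where the case $k=0$ is the definition of $\ell_X$. The last sentence of the proposition follows from this claim.

Assume \eqref{eq:g} for $k$, and drop the argument $k$ from $o$, $w$ and $S$. The values on layer $s$ lie within $\rho^k/2$ of $s\rho^k$. So layers and anchors are ordered according to their names. An anchor is left with probability at most $\eta$, so all values other than its own are trimmed, and its value is multiplied by $1-2\eta=\rho$.

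By symmetry it remains to treat the positive layers. In increasing order of value, the transition probabilities out of them are
\[
\begin{array}{l|ccccccc}
 &\text{anchor }{-5}&\text{layer }{-3}&\text{layer }{-1}&\text{layer }1&\text{anchor }2&\text{layer }3&\text{anchor }5\\\hline
\text{from }3&0&0&2\kappa&2\kappa&0&1-8\kappa&4\kappa\\
\text{from }1&2\kappa&2\kappa&0&1-11\kappa&5\kappa&2\kappa&0
\end{array}
\]
In both rows, removing mass $3\kappa$ from the bottom cuts layer $s^+$ exactly in half. The states $(s^+,i,\pm1)$ are equally likely. Their values are $\bar g\pm|w_i|$, where $\bar g$ is the mean of $g_k$ on that layer. So, seen from $(s,j,\sigma)$, the upper and lower halves of layer $s^+$ contribute
\begin{equation}\label{eq:half}
\kappa\bar g\pm\Big(\kappa S+\sigma\frac\kappa{\bar r}\sum_iA_{ji}|w_i|\Big).
\end{equation}
At the top, mass $\kappa$ of the anchor $5$ survives in the first row, and mass $4\kappa$ of the anchor $2$ survives in the second. Within the state's own layer, the terms in $w$ add up to $\lambda\sigma w_j$. Using \eqref{eq:w}, we obtain
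\begin{align*}
g_{k+1}(3,j,\sigma)&=\kappa(\rho^k+o_1+S)+(1-8\kappa)(3\rho^k+o_3)+5\kappa\rho^k+\sigma w_j(k+1),\\
g_{k+1}(1,j,\sigma)&=\kappa(-3\rho^k-o_3+S)+(1-11\kappa)(\rho^k+o_1)+8\kappa\rho^k+\sigma w_j(k+1).
\end{align*}
By \eqref{eq:o}, this is \eqref{eq:g} for $k+1$.

\paragraph{The distance.}
We average $\hi g_k-\lo g_k$ over a layer. The term with $\sigma$ in \eqref{eq:half} cancels. A fully trimmed neighboring layer contributes $2\kappa$ times its mean, because the blocks have constant row and column sums. The averages over layers $3$ and $1$ are therefore
\begin{align*}
15\kappa\rho^k-\big[-2\kappa(\rho^k+o_1)+\kappa(\rho^k+o_1-S)\big]&=\kappa(16\rho^k+o_1+S),\\
\big[2\kappa\rho^k+2\kappa(3\rho^k+o_3)\big]-\big[-10\kappa\rho^k+\kappa(-3\rho^k-o_3-S)\big]&=\kappa(21\rho^k+3o_3+S).
\end{align*}
The negative layers give the same values. At an anchor $s$, we have $\hi g_k-\lo g_k=\int|g_k-g_k(s)|\,dm^X_s$. By reversibility, the integral of this quantity over the four anchors is
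\[
\frac\kappa6\big[4(2\rho^k-o_3)+5(\rho^k-o_1)+2(6\rho^k+o_1)\big].
\]
Adding up, with mass $\frac16$ for each pair of opposite layers,
\[
\int(\hi g_k-\lo g_k)\,d\mu_X=\frac\kappa6\big(62\rho^k+2S_k-2o_1(k)-o_3(k)\big).
\]
Let $\bar S,\bar o_1,\bar o_3$ denote the sums over all $k\geq0$. Summing \eqref{eq:o} gives $8\bar o_3=\bar o_1+\bar S$ and $11\bar o_1=-\bar o_3+\bar S$. Thus $\bar o_1=\frac7{89}\bar S$ and $\bar o_3=\frac{12}{89}\bar S$. Since $\sum_k\rho^k=1/(6\kappa)$, Lemma~\ref{lm:trim} yields
\[
\dWL=5-\frac{31}{18}-\frac\kappa6\cdot\frac{152}{89}\,\bar S=\frac{59}{18}-\frac{76\kappa}{267}\,\bar S ,
\]
as claimed. \qed

\subsubsection{Proof of Proposition~\ref{prop:machine}}
We use the tools of Appendix~\ref{sec:tools}. Let $\beta=1-\eps$, and let $\Lambda$ be a large integer to be chosen later.

\paragraph{The program.}
Round $n$ starts from the configuration $(p,c_1,c_2)$ reached after $n-N$ steps. At that moment the bit $e_p$ equals $1$ for the current state and $0$ for all other states. The auxiliary bits $e'_p,\zeta_1,\zeta_2$ are zero. Further registers hold
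\[
Y_\iota=\beta^{c_\iota},\quad Z_\iota=(\lambda\beta)^{c_\iota}\quad(\iota=1,2),\qquad
B=\beta^{4n},\qquad M_l=\Lambda n^l\lambda^{4n}\quad(l=0,1,2).
\]
We will take $N$ at least as large as the initial counters, and so large that $\Lambda n^2\lambda^{4n}\le1$ for all $n\ge N$. Then all these values lie in $[0,1]$, and the counters are at most $n+1$ throughout round $n$. Two more registers $W_1,W_2$ are described below. The program has six stages.
\begin{enumerate}
\item For each $\iota$ and each $\Delta=\pm1$, multiply $Y_\iota$ by $\beta^\Delta$ and $Z_\iota$ by $(\lambda\beta)^\Delta$ if $\sum_{p:\Delta_\iota(p)=\Delta}e_p=1$.
\item Charge multiples, to be specified, of each $Y_\iota$, each $Z_\iota$, each history register, each $M_l$, and $\sum_{p\text{ marked}}e_p$. Let $T$ be the local time at which this stage ends.
\item For each $\iota$, execute the short instruction $W_\iota\pe\alpha_\iota(\beta^2-B)$, with $\alpha_\iota$ to be specified. Then execute the \emph{test}
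\[
\zeta_\iota\pe\tfrac1{2\eps}(Y_\iota-\beta),\qquad\zeta_\iota\pe\tfrac1{2\eps}|Y_\iota-\beta| .
\]
Now $\zeta_\iota=1$ if the updated counter is zero, and $\zeta_\iota=0$ otherwise.
\item For each state $p$, execute $e'_{p^+}\pe e_p$, $\ e'_{p^+}\me e_p\zeta_{\iota(p)}$ and $e'_{p^0}\pe e_p\zeta_{\iota(p)}$.
\item Erase all $e_p$ and $\zeta_\iota$. Then execute $e_p\pe e'_p$ and $e'_p\me e_p$ for each $p$.
\item Scale $B$ by $\beta^4$ and each $M_l$ by $\lambda^4$. Then execute $M_2\pe2M_1+M_0$ and $M_1\pe M_0$.
\end{enumerate}
This performs one step of the machine and restores the description above for round $n+1$. There are $O(1)$ instructions. All unspecified coefficients belong to short instructions, so the timetable and all weights are already determined.

\paragraph{Completing each test to the series \eqref{eq:key}.}
Fix $\iota$ and drop it from the notation. Let $c$ be the counter after stage 1, and let $\omega$ be the weight of the nonlinear instruction in its test. Let $\tau$ be the local time just after the single step in which stage 3 adds to $W$. Set
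\[
\alpha=\omega\lambda^{1-\tau}.
\]
The test starts after $\tau$, so $\alpha=O(\eps)$ by \eqref{eq:omega}, as a short instruction requires.

A switch $[D,W]$ adds $-\eps W$ to $W$ at every step. Start $W$ at $\alpha\beta^{4N-\tau}$. By induction, at local time $i$ of round $n$,
\[
W=\alpha\beta^{4n+i-\tau}\quad(i<\tau),\qquad W=\alpha\beta^{2+i-\tau}\quad(i\ge\tau).
\]
Add the two gates $W-\alpha Y$ and $D+W-\alpha Y$, with zero responses. Apart from $D$, they contribute $2(W-\alpha Y)_+$ at each time.

For $i<\tau$ this contribution vanishes, because $Y\ge\beta^{n+1}$ and $4n-\tau\ge3n\ge n+1$. For $i\ge\tau$ we have $Y=\beta^c$. Substituting $j=2+i-\tau$, the local cost of the two gates is
\[
2\omega\sum_{j=2}^{4n+3-\tau}\lambda^{j-1}(\beta^j-\beta^c)_+ .
\]
The upper limit exceeds $c$, so it may be replaced by infinity. The test itself has data cost $\omega|Y-\beta|=\omega(Y-\beta)+2\omega(\beta-\beta^c)_+$, which supplies the term $j=1$. By \eqref{eq:key}, the combined local cost is
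\begin{equation}\label{eq:testcost}
\omega(Y-\beta)+2\omega\Big(\frac{\beta(1-Z)}{1-\lambda\beta}-\frac{Y-Z}{1-\lambda}\Big).
\end{equation}

\paragraph{Refunding the data.}
Apart from the charges, the only nonconstant data costs are \eqref{eq:erase} and \eqref{eq:testcost}. They are affine in the values that $Y_\iota$, $Z_\iota$ and the history registers have \emph{during stage 2}. Their weights belong to instructions that start at or after local time $T$. By \eqref{eq:omega}, their linear coefficients are therefore $O(\eps)\lambda^T$. We let stage 2 charge the negatives of these linear parts.

\paragraph{Refunding the clock.}
We now make the remaining choices, in order. Take $K\ge m$ larger than the duration of the program. The charges not yet specified will have coefficients of absolute value at most $\eps\lambda^T$. The description of the instructions then gives a computable bound on all data registers at all times, which does not depend on $\Lambda$, $N$ or the run. Choose $\delta$ from this bound.

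The clock switch, the timed additions and the constant data costs together have a true local cost of the form \eqref{eq:clockcost}. Its polynomials $P_0,P_1$ are now determined, since the cost of a timed addition does not depend on its coefficient. As $t_N=0$ and $t_{n+1}=t_n+4n+2$,
\[
\sum_{n\ge N}\lambda^{t_n}\big(P_0(n)+\lambda^{4n+2}P_1(n)\big)
=P_0(N)+\sum_{n\ge N}\lambda^{t_n}\lambda^{4n}Q(n),
\]
where $Q(n)=\lambda^2\big(P_0(n+1)+P_1(n)\big)=Q_0+Q_1n+Q_2n^2$.

Choose $\Lambda$ with $|Q_l|/(\delta\Lambda)\le\eps\lambda^T$ for all $l$, and let stage 2 charge $-Q_lM_l/(\delta\Lambda)$ for $l=0,1,2$. These charges have true local cost $-\lambda^{4n}Q(n)$, so they cancel the last series. Finally, let stage 2 charge $\varsigma\eps\lambda^T\sum_{p\text{ marked}}e_p$.

\paragraph{Conclusion.}
The system $\Sigma$ is now fixed, and it does not depend on the initial configuration. Its gain is $O(\eps)$, so we find $\eps$ with $\gain(\Sigma)<\kappa$ by trying successive values of $m$.

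Given a configuration, choose $N\ge K^2$ as described at the start of the proof, and set $D_0=2N$. At time $k$ we have $|v|\le(2N+k)/K\le D_0(1+\eps)^k$, and all data forms used together with $D$ have true absolute value at most $\frac12$. With Lemma~\ref{lm:clock}, this shows that every switch works as described.

All series above converge absolutely. What remains of the cost is the rational contribution of $D$, the rational number $P_0(N)$, and
\[
\varsigma\,\delta\eps\lambda^T\sum_{j\in J}\lambda^{t_{N+j}} .
\]
This is the claimed formula, with $a=\delta\eps\lambda^{T-2N^2}$. \qed

\subsubsection{Proof of Lemma~\ref{lm:graph}}
The kernel $P'(x,\cdot)=(m_x^X-q\delta_x)/(1-q)$ is irreducible and reversible with respect to $\mu_X$. Take $L$ such that all numbers $d(x,x')=L\,\ell(x)P'(x,x')$ are even integers. Then take $L'$ such that all numbers $n_x=L'\mu_X(x)/\ell(x)$ are integers larger than $L\max\ell$. Reversibility gives $n_xd(x,x')=n_{x'}d(x',x)$.

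Create a class of $n_x$ vertices for each $x$, and put a $d(x,x)$-regular circulant graph on it. For each unordered pair $x\ne x'$, fix an order and write $d=d(x,x')$. Join vertex $i\in\{0,\dots,n_x-1\}$ of class $x$ to the vertices $id,\dots,id+d-1$ of class $x'$, taken modulo $n_{x'}$. This bipartite graph is simple, with degrees $d(x,x')$ and $d(x',x)$.

Let $G$ be a connected component of the resulting graph, and let $\varphi$ send a vertex to its class. A vertex of class $x$ has degree $L\ell(x)$, and its kernel in $\mX_q(G)$ pushes forward to $m^X_x$. The image of the stationary distribution of $\mX_q(G)$ is stationary for $\mX$, so it equals $\mu_X$ by irreducibility. \qed

\subsubsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}
Apply Proposition~\ref{prop:machine} with $\kappa=(1-\lambda)/11$ and the sign $-\varsigma$. Trajectories and costs are positively homogeneous in $u_0$, so we may rescale $u_0$ to meet the hypothesis of Proposition~\ref{prop:chain}. We obtain two irreducible reversible LMMCs whose WL distance has the required form. Their holding probabilities are at least $\lambda>q$.

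Add $6$ to all labels, which does not change the distance, and apply Lemma~\ref{lm:graph} to both chains with a common $L$. By Lemma~\ref{lm:facts}, $\dWL^{\,q}(G,H)$ is $L$ times the distance between the chains. This proves the theorem.

For item 1 of the corollary, take $\varsigma=1$ for $\le$ and $=$, and $\varsigma=-1$ for $\ge$. The relation then holds iff $J=\emptyset$, so it is $\Pi^0_1$-hard by Minsky's theorem. For $q>0$, Proposition~\ref{prop:approx} shows that the failure of each relation is semidecidable.

For item 2, fix Minsky's machine. The two chains do not depend on its initial configuration; only $\ell_X$ and $\theta$ do. Apply Lemma~\ref{lm:graph} with $\ell=1$ to both chains, and pull the labels back.

For item 3, take the machine with one state, which is marked and has zero increments. The distance is $\theta+a\sum_{n\ge N}(\lambda^2)^{n^2}$ with $a>0$. It is transcendental, because $\sum_{n\ge0}z^{n^2}$ is transcendental for every algebraic $z$ with $0<|z|<1$ \cite{dnns}. \qed

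\subsection{Proofs from Section~\ref{sec:approx}}
\subsubsection{Proof of Proposition~\ref{prop:approx}}
Fix a connected component of each graph, and call their product a block. On a component with at least two vertices, simple random walk has spectral gap at least $n^{-3}$ \cite[Lemma 1.9]{chung}, and its stationary probabilities are at least $n^{-2}$. All nontrivial eigenvalues of the lazy walk thus have modulus at most $1-q(1-q)n^{-3}$. By the spectral decomposition, for some $t=O_q(n^3\log n)$ all $t$-step transition probabilities within a component are at least $1/(2n^2)$.

Using the independent coupling for $t$ steps, we get on each block
\[
\max C_{k+t}\le\max C_k-\frac{\max C_k-\min C_k}{4n^4}.
\]
By Lemma~\ref{lm:facts}, the values of all later $C_{k'}$ on the block lie in $[\min C_k,\max C_k]$. So the length of this interval shrinks by the factor $1-1/(4n^4)$ every $t$ steps, and it bounds $|C_{k'}-C_k|$ on the block. The estimate now follows from \eqref{eq:dp}.

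Each application of $\T$ solves at most $n^2$ transportation problems. By the integrality of transportation polytopes, it multiplies a common denominator of the entries by at most a common denominator of the transition probabilities. So all numbers have polynomially many bits. \qed

\subsubsection{Proof of Theorem~\ref{thm:pspace}}
\paragraph{Membership.}
Partition $X\sqcup Y$ by views at depth $k$. The next partition is computable from this one in polynomial time. We have $\dWLk=0$ iff $\mu_X$ and $\mu_Y$ give equal mass to every class. There are only exponentially many partitions, so polynomial space suffices to inspect all those that occur.

\paragraph{Hardness.}
Consider Boolean variables $z_g$ with given initial values and simultaneous updates
\[
z_g(k+1)=z_{g'}(k)\wedge z_{g''}(k)\qquad\text{or}\qquad z_g(k+1)=z_{g'}(k)\vee z_{g''}(k),
\]
where $g',g''$ are the inputs of $g$. It is PSPACE-hard to decide whether a given variable $z_{g_*}$ is ever $1$. With arbitrary monotone formulas as updates, this is the nonemptiness problem for alternating automata over one letter \cite{js}. To reach the form above, replace constants by variables that copy themselves, write all formulas as layered binary circuits of one depth, and give each internal gate a variable with initial value $0$. The original variables then follow their original dynamics at multiples of the depth, and vanish at other times.

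Add a variable $z_h$, initially $0$, with update $z_{g_*}\vee z_{g_*}$. We represent each variable by a pair of states that have different views iff the variable is $1$. This encoding, and the parity gadget for $\wedge$, are of the kind used by Grohe \cite{grohe}.

The chain $\mX$ has \emph{main} states $(g,s)$ and \emph{middle} states $(g,t,t')$, with $s,t,t'\in\mathbb Z/2$. If $g$ is a disjunction, only the middle states with $t=t'$ are present.
\begin{itemize}
\item If $g$ is a disjunction, $(g,s)$ moves to $(g,s,s)$.
\item If $g$ is a conjunction, $(g,s)$ moves to $(g,t,t+s)$ for a uniformly random $t$.
\item The state $(g,t,t')$ moves to $(g',t)$ with probability $\frac16$, to $(g'',t')$ with probability $\frac13$, and to a uniformly random main state with probability $\frac12$.
\end{itemize}
The label of $(g,1)$ is $z_g(0)$, and all other labels are $0$. The chain $\mY$ is the same, except that $(h,s)$ moves to $(h,0,0)$ or $(h,1,1)$ with equal probability.

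Both chains are irreducible. Consider the distributions that, for each $g$, are uniform on the main states of $g$ and uniform on the middle states of $g$. Both kernels preserve this compact convex set and agree on it. So the two chains have the same stationary distribution.

In $\mX$, the view of $(g,t,t')$ encodes exactly the ordered pair of views of $(g',t)$ and $(g'',t')$ at the preceding depth. Let $u_0,u_1$ be the views of the main states of $g'$ at some depth, and let $v_0,v_1$ be those of $g''$. Two levels deeper, the main states of a disjunction $g$ have equal views iff $(u_0,v_0)=(u_1,v_1)$. Those of a conjunction have equal views iff
\[
\{(u_0,v_0),(u_1,v_1)\}=\{(u_0,v_1),(u_1,v_0)\}
\]
as multisets, that is, iff $u_0=u_1$ or $v_0=v_1$. By induction, $(g,0)$ and $(g,1)$ have different views at depth $2k$ iff $z_g(k)=1$. At odd depths all main states have the same view, since all middle states have the same label.

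Suppose that $z_{g_*}$ is never $1$. Then $(h,0,0)$ and $(h,1,1)$ always have equal views in $\mX$. By induction, every state has the same views in $\mX$ and $\mY$, so $\dWL=0$.

Otherwise, let $k$ be the first depth at which these two states have different views $u\ne u'$ in $\mX$. Views in $\mX$ and $\mY$ agree up to depth $k$. At depth $k+1$ they agree except at $(h,0)$ and $(h,1)$. There the views are $\delta_u$ and $\delta_{u'}$ in $\mX$, while both are $\frac12(\delta_u+\delta_{u'})$ in $\mY$. So the laws of the views differ, and $\dWL>0$. \qed

\subsection{Proofs from Section~\ref{sec:gw}}
\subsubsection{Proof of Theorem~\ref{thm:gw}}
Let $(\mX,\ell_X)$ and $\mY=\mY_{3\kappa}$ be as in Proposition~\ref{prop:chain}. The proof of Corollary~\ref{cor:main} shows that the WL distance of such pairs has undecidable threshold problems and can be transcendental. It suffices to construct MCMSs whose GW distance is a known increasing rational affine function of it.

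Let $\tau=10^{-4}$. Add to each chain an absorbing state $*$ of mass $1-\tau$, and multiply the old masses by $\tau$. Write $\mu$ for the old distribution on $X$, and put
\[
s(x)=\sgn\ell_X(x),\qquad \phi(x)=\frac{\ell_X(x)-20\tau\mu(x)s(x)}{1-\tau}.
\]
Then $\sgn\phi=s$ and $\frac12\le|\phi|\le6$. Set $d_X(*,x)=100+\phi(x)$ and $d_Y(*,y)=100+6y$, and let all other nonzero distances be $20$. These are metrics.

Extend $s$ by $s(*)=*$. Since $\mu(\ell_X>0)=\frac12$, the map $s$ induces a coupling $\gamma_*$ of the two new stationary distributions. Call a function on the product \emph{aligned} if in every row $x$ its minimum is attained at $y=s(x)$. The coupling $\gamma_*$ minimizes the integral of every aligned function.

For a coupling $\gamma'$, let
\[
c_{\gamma'}(x,y)=\int|d_X(x,x')-d_Y(y,y')|\,\gamma'(dx'\times dy').
\]
We have $\gamma'(*,*)\ge1-2\tau$, so $c_{\gamma'}(x,y)$ is within $212\tau$ of $|d_X(x,*)-d_Y(y,*)|$. In each row, the latter function is smaller at $y=s(x)$ than elsewhere by at least $1$. Hence every $c_{\gamma'}$ is aligned.

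Let $c=c_{\gamma_*}$. On the old block $X\times Y$,
\[
c(x,y)=(1-\tau)\big(6-y\phi(x)\big)+\tau\big(10-20\mu(x)s(x)y\big)=1+4\tau+C_0(x,y).
\]
Also $c\ge93$ on $X\times\{*\}$ and on $\{*\}\times Y$, while $c\le13$ elsewhere. By Lemma~\ref{lm:facts}, these bounds hold for $\T^kc$ as well, and $\T^kc=1+4\tau+C_k$ on $X\times Y$. Since $C_k=f_k-y\,g_k$ and $\sgn g_k=s$, the function $\T^kc$ is aligned. For the same reason, $\dWLk=\sum_{x\in X}\mu(x)C_k(x,s(x))$.

Now take any coupling $\gamma$ and any $k$-step coupling $\nu$, and put $\gamma'=\nu\odot\gamma$. The GW objective satisfies
\[
\int c_{\gamma'}\,d\gamma\ \ge\ \int c_{\gamma'}\,d\gamma_*\ =\ \int c\,d\gamma'\ \ge\ \int\T^kc\,d\gamma\ \ge\ \int\T^kc\,d\gamma_* .
\]
By Lemma~\ref{lm:facts}, equality holds throughout for $\gamma=\gamma_*$ and a suitable $\nu$. Therefore
\[
\dGW^{(k)}=(1-\tau)\,c(*,*)+\tau\big(1+4\tau+\dWLk\big).
\]
The number $c(*,*)$ is rational and computable. Taking the supremum over $k$ completes the proof. \qed

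\end{document}
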